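# Reversals of the vector Lorenz order and the number of attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector Lorenz order of Fan, Henry, Pass and Rivero compares allocations of $d$ resources through integrals of optimal transport quantiles. We show that it can rank an allocation in which a fraction $\varepsilon$ of the population holds a share $1-\varepsilon$ of every resource as more equal than one in which every resource has coefficient of variation at most $\varepsilon$. For $\varepsilon\le1/100$, the least number of resources for which this happens is of exact order $\varepsilon^{-4}\log^2(1/\varepsilon)$. More generally, the Gini coefficient of the average of $m$ mean-normalized resources in the dominant allocation is at most $56\,d^{1/2}m^{-1/4}$ times the largest coefficient of variation in the dominated one. This factor is optimal up to $O(\log d)$. Finally, for $d\ge2$, the infimum of the associated multivariate Gini index over all allocations is negative and of exact order $-\sqrt d$.

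*Keywords*: Multidimensional inequality, Lorenz dominance, vector quantiles, price majorization, Gini index, noise sensitivity

*JEL codes*: D63

## Introduction

With a single resource, Lorenz dominance leaves little room for disagreement. The dominant allocation has a smaller Gini coefficient, a smaller coefficient of variation and smaller top shares. With several resources, a natural counterpart is price majorization, in the tradition of Kolm (1977): whatever the prices, budgets should be more equally distributed in the dominant allocation. The zonoid order of Koshevoy and Mosler (1996) has this property.

Fan, Henry, Pass and Rivero (2022), hereafter FHPR, propose a different criterion. They use optimal transport to give each individual a rank in $[0,1]^d$, and compare the resource shares held below each rank. They point out, with a numerical illustration, that their order can trade inequality in the marginals against dependence between resources. They do not quantify this trade-off. Related constructions include the copula-based curves of Grothe, Kächele and Schmid (2021) and the center-outward curves of Hallin and Mordant (2022). Galichon and Henry (2026) survey the uses of vector quantiles. We know of no quantitative result on how far the vector Lorenz order can depart from comparisons of marginals or budgets.

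We show that the departure can be almost total. In one of our two allocations, a small group holds nearly all of every resource. In the other, every resource is almost equally distributed. Budget Gini coefficients are close to one in the first and close to zero in the second, at all prices. Both allocations satisfy the positive dependence assumption of FHPR. Yet the first dominates the second in the vector Lorenz order.

Such a reversal requires many resources, and we determine how many, up to an absolute constant. The lower bound on the number of resources follows from an inequality for top shares. It holds for every Lorenz ordered pair, without smoothness or dependence assumptions. We also obtain bounds for subsets of resources, including a square root law for marginal Gini coefficients whose exponent is already optimal when $d=2$. Finally, FHPR show that their multivariate Gini index lies in $[0,1]$ under positive dependence. We find the order of its infimum when that assumption is dropped.

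Our construction borrows from the "tribes" functions of Ben-Or and Linial (1985), and from the concentration of sums of exponentials in the random energy model of Derrida (1981). The converse combines cyclical monotonicity with two known Gaussian tools. One is the subadditivity of rotation sensitivity, as used by Kindler, Kirshner and O'Donnell (2018). The other is the hypercontractive inequality of Nelson (1973).

*Plan of the paper.* Section 1 recalls the definitions. Section 2 gives the reversal, the matching bound and the results on marginals. Section 3 treats the multivariate Gini index. Proofs are collected in the appendix.

## 1. Vector Lorenz map

### 1.1. Definition of the Lorenz order

An *allocation* is a random vector $X$ in $\mathbb R^d_+$. Following FHPR, we measure each resource in units of its mean, so that $\mathbb EX_j=1$ for all $j$. Throughout, $U$ is uniform on $[0,1]^d$, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants whose values may change.

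By McCann (1995), there is a convex function $\psi$ on $(0,1)^d$ such that $\nabla\psi(U)$ is distributed like $X$, and $\nabla\psi$ is almost everywhere unique. We call $\psi$ the *potential* and $Q:=\nabla\psi$ the *vector quantile* of $X$. The vector quantile of $X'$ is denoted $Q'$.

**Definition 1** (FHPR). The *Lorenz map* of $X$ is
$$\mathcal L_X(r):=\int_{[0,r_1]\times\cdots\times[0,r_d]}Q(u)\,du,\qquad r\in[0,1]^d .$$
We write $X\succcurlyeq_{\mathcal L}X'$, and call $X'$ more unequal than $X$, if $\mathcal L_X(r)\ge\mathcal L_{X'}(r)$ component-wise for all $r$.

A smooth potential is *supermodular* if its mixed second derivatives are nonnegative. Each resource then increases with each coordinate of the rank, so the positive dependence condition in Assumption 1 of FHPR holds.

### 1.2. Budgets and dispersion

A *price vector* is a vector $p\in\mathbb R^d_+$ with $\sum_jp_j=1$, and $p^\top X$ is the corresponding *budget*. A *group* is a measurable set $E\subset[0,1]^d$. Its *size* is its Lebesgue measure $|E|$. Its share of resource $j$ is $\int_EQ_j$, and its share of the budget is $\int_Ep^\top Q$.

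The Gini coefficient of a scalar $Y\ge0$ with mean one is $\operatorname{Gini}(Y):=\mathbb E(Y-Y^*)_+$, where $Y^*$ is an independent copy. Jensen's inequality and the triangle inequality give
$$\int_Ep^\top Q-|E|\;\le\;\tfrac12\mathbb E|p^\top X-1|\;\le\;\operatorname{Gini}(p^\top X)\;\le\;\mathbb E|p^\top X-1|. \tag{1.1}$$
We measure the distance of an allocation from perfect equality by its largest coefficient of variation,
$$\operatorname{cv}(X):=\max_j\sqrt{\operatorname{Var}X_j}.$$
By (1.1), $\operatorname{Gini}(p^\top X)\le\operatorname{cv}(X)$ for every price vector.

## 2. Reversal of multi-attribute inequality comparisons

### 2.1. Concentrated allocations that dominate nearly equal ones

**Example 1** (Overlapping bundles). Let $k$ be a positive integer and $q$ a prime with $kq\le d\le q^2$. Label the resources by $d$ distinct points of the plane $\mathbb F_q^2$, including all the points of $k$ vertical lines. Each of the $q^2$ nonvertical lines defines a *bundle* $B$, consisting of the resources on that line. Each bundle contains at least $k$ resources, each resource belongs to exactly $q$ bundles, and two distinct resources share at most one bundle.

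Fix $a\in(0,1/8]$, and set $\theta:=a/3$ and $M(t):=\int_0^1e^{tx}dx$. Define allocations $X$ and $X'$ through
$$Q_j(u):=\frac1q\sum_{B\ni j}W_B(u),\qquad W_B(u):=\prod_{i\in B}\frac{e^{\theta u_i}}{M(\theta)}, \tag{2.1}$$
$$Q'_j(u):=\text{const}\cdot e^{au_j}\exp\Big(\frac1q\sum_{i=1}^de^{au_i}\Big), \tag{2.2}$$
where the constant makes the mean equal to one. Both maps are gradients of smooth supermodular convex functions.

When $k\theta^2$ is a large multiple of $\log d$, nearly all resources in $X$ go to the few individuals who rank unusually high on some bundle. Lorenz dominance only looks at boxes $[0,r]$, and a box must be very small to exclude these individuals for all bundles at once. In $X'$, resource $j$ is the product of an individual factor, with fluctuations of order $a$, and a common factor, with fluctuations of order $a\sqrt d/q\le a$. These small fluctuations are enough to lower the share of every box.

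**Proposition 1** (Reversal). *Let $\alpha,\eta\in(0,1/2]$ and suppose $d\ge C\eta^{-4}\log^2(d/\alpha)$. The parameters of Example 1 can be chosen so that $X\succcurlyeq_{\mathcal L}X'$ and the following hold.*

1. *In $X$, a single group of size at most $\alpha$ holds a share at least $1-\alpha$ of every resource.*
2. *In $X'$, we have $\operatorname{cv}(X')\le\eta$ and*
$$\mathbb P\Big(\max_j|X'_j-1|>\eta\Big)\le2\exp\Big(-\frac{c\,\eta^4d}{\log^2(d/\alpha)}\Big).$$

*In particular, $\operatorname{Gini}(p^\top X)\ge1-2\alpha$ and $\operatorname{Gini}(p^\top X')\le\eta$ for every price vector $p$.*

Every inequality averse rank dependent social evaluation in Proposition 3 of FHPR therefore rates $X$ at least as high as $X'$. The very lowest ranked individuals are indeed worse off in $X'$, so the budget Lorenz curves cross. However, for fixed $\alpha$ and $\eta$, all but a fraction $\exp(-d^{1-o(1)})$ of the population of $X'$ is within $\eta$ of the mean of every resource.

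The group in (1) is an upper set for the component-wise order on ranks. Its share of each resource falls from at least $1-\alpha$ in $X$ to at most $\alpha+\eta$ in $X'$. Transfers from a rank $u$ to a rank $v\ge u$ never lower the share of an upper set. Hence the integral condition in Proposition 4 of FHPR is much weaker than decomposability into such transfers. This is the familiar gap between orthant and first order dominance (Müller and Stoyan, 2002). It remains extreme for vector quantiles of positively dependent resources.

### 2.2. What Lorenz dominance guarantees

The next result applies to arbitrary allocations.

**Proposition 2** (Budget inequality). *Suppose $X\succcurlyeq_{\mathcal L}X'$, and let $p$ be a price vector. Then*
$$\operatorname{Gini}(p^\top X)\le56\sqrt{d\|p\|}\;\operatorname{cv}(X'). \tag{2.3}$$
*Moreover, for $\alpha\in(0,1)$, every group $E$ of size at most $\alpha$ satisfies*
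$$\int_Ep^\top Q\le\alpha+\left(24+112\sqrt{\frac{d\|p\|}{\log(1/\alpha)}}\right)\operatorname{cv}(X'). \tag{2.4}$$

With equal prices, $\sqrt{d\|p\|}=d^{1/4}$, and (2.4) matches Proposition 1 in the following sense.

**Definition 2.** An *$\varepsilon$-reversal* is a pair $X\succcurlyeq_{\mathcal L}X'$ such that $\operatorname{cv}(X')\le\varepsilon$, while in $X$ a group of size at most $\varepsilon$ holds a share at least $1-\varepsilon$ of every resource.

**Proposition 3** (Number of attributes). *Let $0<\varepsilon\le1/100$.*

1. *If $d\le c\,\varepsilon^{-4}\log^2(1/\varepsilon)$, there is no $\varepsilon$-reversal with $d$ resources.*
2. *If $d\ge C\varepsilon^{-4}\log^2(1/\varepsilon)$, there is one in which both allocations are bounded and have smooth supermodular potentials.*

### 2.3. Marginal inequality

We now consider budgets made up of only some of the resources. For $1\le m\le d$, let
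$$K(d,m):=\sup\frac{\operatorname{Gini}\big((X_1+\cdots+X_m)/m\big)}{\operatorname{cv}(X')},$$
where the supremum is over pairs $X\succcurlyeq_{\mathcal L}X'$ of allocations of $d$ resources with $0<\operatorname{cv}(X')<\infty$. For an order that implies price majorization, the same supremum is at most one.

**Proposition 4.** *For all $d\ge2$ and $1\le m\le d$,*
$$\frac{c}{\log d}\,d^{1/2}m^{-1/4}\le K(d,m)\le56\,d^{1/2}m^{-1/4}.$$

The exponent thus moves from $1/4$ for the total budget to $1/2$ for a single resource. For a single resource, there is also a bound that involves Gini coefficients only.

**Proposition 5** (Square root law). *If $X\succcurlyeq_{\mathcal L}X'$, then for each $j$,*
$$\operatorname{Gini}(X_j)\le112\Big(\operatorname{Gini}(X'_j)\sum_{i=1}^d\operatorname{Gini}(X'_i)\Big)^{1/2}.$$

The exponent $1/2$ on $\operatorname{Gini}(X_j')$ cannot be raised, even with two resources.

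**Example 2** (Two resources). Let $s\in(0,1]$ and $Y_i:=U_i-1/2$. Set
$$X:=(1+s^2Y_1-sY_2,\;1-sY_1+Y_2),\qquad X':=(1+s^2Y_1,\;1+Y_2).$$
Both are gradients of convex quadratic functions of $U$. We have
$$\mathcal L_X(r)-\mathcal L_{X'}(r)=\tfrac s2r_1r_2\,(1-r_2,\;1-r_1)\ge0.$$
On the other hand, $\operatorname{Gini}(X_1')=s^2/6$ and $\operatorname{Gini}(X_2')=1/6$, whereas $\operatorname{Gini}(X_1)\ge s/6$ by Jensen's inequality.

In Example 2, the Jacobian of $Q'-Q$ has nonnegative entries. Thus $X'$ results from $X$ by a monotone regressive transfer in the sense of FHPR. Yet each $X_j$ equals $X_j'$ plus independent centered noise, so the transfer makes both marginals more equal. Their description of such transfers as weakly increasing marginal inequality therefore needs a restriction on the initial allocation. Their Proposition 5, on Lorenz dominance, is unaffected.

## 3. Range of the multivariate Gini index

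Let $V$ have independent coordinates with density $2(1-v)$ on $[0,1]$. By Fubini's theorem, the multivariate Gini index of FHPR is
$$G(X):=1-\frac{2^d}d\sum_{j=1}^d\int_{[0,1]^d}\mathcal L_{X,j}(r)\,dr=1-\frac1d\sum_{j=1}^d\mathbb EQ_j(V). \tag{3.1}$$
It vanishes when everyone has the same endowment, and it is nonnegative under their Assumption 1. Without that assumption, perfect equality does not minimize it.

**Example 3** (A negative index). The gradient of $\max\{2u_1+2u_2+\frac12,\,3u_1,\,3u_2\}$ equals $(3,0)$ on the triangle $T:=\{u_1>2u_2+\frac12\}$. It equals $(0,3)$ on the mirror image of $T$, and $(2,2)$ elsewhere. Since $|T|=1/16$, both components have mean $31/16$. Let $X$ be the normalized allocation. Since $\mathbb P(V\in T)=5/128$,
$$G(X)=1-\frac{4-5/64}{4-1/8}=-\frac3{248}.$$
Near the origin, both components of $\mathcal L_X(r)$ equal $\frac{32}{31}r_1r_2$. An allocation with a constant budget at some price vector $p$ has $p^\top\mathcal L(r)=r_1r_2$, so it cannot dominate $X$. Hence the domination by an egalitarian allocation, which FHPR establish under their Assumption 2, does not extend to all allocations.

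**Proposition 6.** *For every $d\ge2$, the infimum of $G$ over allocations of $d$ resources satisfies*
$$1-\sqrt{2d+2}\;\le\;\inf_XG(X)\;\le\;-c\sqrt d .$$

## Concluding remarks

With a fixed number of resources, an allocation that Lorenz dominates a nearly equal allocation is itself nearly equal. This guarantee deteriorates polynomially as resources are added, and Proposition 3 identifies the order of magnitude at which it is lost. Positive dependence does not change that order. We have not optimized the constants, and our extreme reversals require far more attributes than empirical studies use. Examples 2 and 3 show milder effects with two attributes. The exact logarithmic factor in $K(d,m)$ remains open.

## Appendix A. Proofs of the main results

### A.1. The construction

We use Chebyshev's association inequality: two nondecreasing functions of a real random variable have nonnegative covariance. We also use two inequalities of Hoeffding (1963). If $Y_1,\dots,Y_d$ are independent and each ranges over an interval of length $\ell$, then
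$$\log\mathbb Ee^{Y_i}\le\mathbb EY_i+\frac{\ell^2}8,\qquad\mathbb P\Big(\sum_i(Y_i-\mathbb EY_i)\ge y\Big)\le e^{-2y^2/(d\ell^2)}\quad(y>0).$$

**Lemma 1.** *Let $w$ be a smooth positive probability density on $[0,1]$ with $\lambda\le(\log w)'\le2\lambda$, where $0<\lambda\le1/2$. Then, for $r\in[0,1]$,*
$$\int_0^1w(rx)\,dx\le e^{-\lambda(1-r)/3},\qquad\int_0^1w^2\le e^{\lambda^2/2}.$$
*The first inequality is strict if $r<1$.*

*Proof.* The first inequality is trivial for $r=1$. Otherwise let $s:=\lambda(1-r)>0$. Then $w(rx)\le w(x)e^{-sx}$. Since $w$ is increasing, the association inequality gives
$$\int_0^1w(rx)\,dx\le\int_0^1e^{-sx}dx=e^{-s/2}\,\frac{\sinh(s/2)}{s/2}\le e^{-s/2+s^2/24}<e^{-s/3}.$$
The Poincaré inequality on $[0,1]$ gives $\int w^2-1\le\pi^{-2}\int(w')^2\le4\lambda^2\pi^{-2}\int w^2$. Hence $\int w^2\le1+4\lambda^2/(\pi^2-1)\le1+\lambda^2/2$. ∎

*Proof of Proposition 1.*

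**Step 1: Potentials.** Let $h$ be the probability density on $[0,1]$ proportional to $\exp(e^{ax}/q)$. Then $(\log h)'=ae^{ax}/q$ lies in $[a/q,2a/q]$, and so does $\beta:=\int_0^1h'$. The probability density $g:=h'/\beta$ satisfies $(\log g)'=a+(\log h)'\in[a,2a]$. Define
$$F(u):=\frac1{q^2}\sum_BW_B(u),\qquad H(u):=\prod_{i=1}^dh(u_i).$$
Both functions are sums of exponentials of convex functions, hence convex. Both have mean one and nonnegative mixed second derivatives. We have
$$Q=\frac q\theta\nabla F,\qquad Q'=\frac1\beta\nabla H,\qquad Q'_j(u)=g(u_j)\prod_{i\ne j}h(u_i).$$
All components are positive, bounded and of mean one. So $Q$ and $Q'$ are the vector quantiles of two allocations.

**Step 2: Dominance.** For $r\in[0,1]^d$, write $rU:=(r_1U_1,\dots,r_dU_d)$ and $s_i:=1-r_i$. Then $\mathcal L_X(r)=r_1\cdots r_d\,\mathbb EQ(rU)$, and likewise for $X'$.

We have $M(\theta r_i)\ge e^{-\theta s_i}M(\theta)$. Each $i\ne j$ belongs to at most one of the $q$ bundles that contain $j$. Jensen's inequality therefore gives
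$$\mathbb EQ_j(rU)\ge\frac1q\sum_{B\ni j}\exp\Big(-\theta\sum_{i\in B}s_i\Big)\ge\exp\Big(-\theta s_j-\frac\theta q\sum_{i\ne j}s_i\Big).$$
Apply Lemma 1 to $g$ with $\lambda=a$ and to $h$ with $\lambda=a/q$. Since $a=3\theta$, the last expression is at least $\mathbb EQ'_j(rU)$. Hence $X\succcurlyeq_{\mathcal L}X'$. Averaging over all $q^2$ bundles gives, in the same way,
$$\mathbb EF(rU)\ge\exp\Big(-\frac\theta q\sum_is_i\Big)\ge\mathbb EH(rU). \tag{A.1}$$

**Step 3: Concentration in $X$.** Since $\tanh x\le x-x^3/4$ on $[0,1/2]$,
$$\frac{M(\theta/2)^2}{M(\theta)}=\frac{\tanh(\theta/4)}{\theta/4}\le e^{-\theta^2/64}.$$
As $|B|\ge k$, this yields $\mathbb E\sqrt{W_B(U)}\le\kappa:=e^{-k\theta^2/128}$.

Consider the upper set $E:=\{u:\max_BW_B(u)>1\}$. Markov's inequality gives $|E|\le q^2\kappa$. Outside $E$, we have $W_B\le\sqrt{W_B}$ for all $B$. Therefore
$$\int_{E^c}Q_j\le\kappa\quad\text{for all }j,\qquad\int_{E^c}F\le\kappa. \tag{A.2}$$

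**Step 4: Near equality in $X'$.** Lemma 1 and $d\le q^2$ give
$$\mathbb EQ'_j(U)^2\le\exp\Big(\frac{a^2}2+\frac{da^2}{2q^2}\Big)\le e^{a^2},$$
so that $\operatorname{cv}(X')\le2a$.

Next, $Q'_j(u)=(g/h)(u_j)\,H(u)$. The ratio $g/h$ is proportional to $e^{ax}$ and equals one somewhere, so $|\log(g/h)|\le a$. Each $\log h(U_i)$ ranges over an interval of length at most $2a/q$, and $\mathbb Eh(U_i)=1$. The inequalities of Jensen and Hoeffding give $-a^2/2\le\mathbb E\log H(U)\le0$ and
$$\mathbb P\big(|\log H(U)-\mathbb E\log H(U)|>a\big)\le2e^{-q^2/(2d)}.$$
Outside this event, $|\log Q_j'(U)|\le9a/4$, and hence $|Q'_j(U)-1|\le4a$, for all $j$ simultaneously.

**Step 5: Parameters.** Take $a:=\eta/4$ and $k:=\lceil128\,\theta^{-2}\log(d^2/\alpha)\rceil$. Then $\kappa\le\alpha/d^2$ and $k=O(\eta^{-2}\log(d/\alpha))$. With a suitable constant, the hypothesis on $d$ ensures $d\ge4k^2$. By Bertrand's postulate, there is a prime $q\in[d/(2k),d/k]$. It satisfies
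$$kq\le d\le q^2,\qquad q^2\kappa\le\alpha,\qquad\frac{q^2}{2d}\ge\frac d{8k^2}.$$
Steps 3 and 4 now give (1) and (2). The statement on Gini coefficients follows from (1.1). ∎

### A.2. The converse bounds

In this subsection, $X\succcurlyeq_{\mathcal L}X'$ is an arbitrary ordered pair, and $\delta_j:=\mathbb E|X'_j-1|$. All random ranks below have bounded densities. Hence $Q$ is almost surely defined at them, and integrable.

**Lemma 2.**

1. *If $w(u)=\prod_iw_i(u_i)$ with bounded, nonnegative, nonincreasing factors, then $\int wQ_j\ge\int wQ'_j$.*
2. *If $b$ is bounded and $\int_0^1b=0$, then $|\mathbb E[Q_j(U)b(U_j)]|\le\delta_j\sup|b|$.*

*Proof.* (1) Almost everywhere, $w_i(x)=\nu_i([x,1])$ for a finite nonnegative measure $\nu_i$. Integrate the dominance inequality against $\nu_1\otimes\cdots\otimes\nu_d$.

(2) By convexity of the potential, $\bar Q_j(x):=\mathbb E[Q_j(U)\mid U_j=x]$ is nondecreasing. Its mean is one. Hence, for some $r\in[0,1]$,
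$$\int_0^1|\bar Q_j-1|=2\,\mathbb E\big[(1-Q_j(U))\mathbf 1\{U_j\le r\}\big]\le2\,\mathbb E\big[(1-Q'_j(U))\mathbf 1\{U_j\le r\}\big]\le\delta_j.$$
The claim follows from $\mathbb E[Q_j(U)b(U_j)]=\int_0^1(\bar Q_j-1)b$. ∎

Let $Z$ and $Z^*$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $\Phi$ be the standard normal distribution function, applied component-wise. Define the uniformly distributed ranks
$$U^\omega:=\Phi(Z\cos\omega+Z^*\sin\omega),\qquad U:=U^0 .$$
The pair $(U,U^\omega)$ is exchangeable, and $(U^\varphi,U^{\varphi+\omega})$ has the same law for every $\varphi$. For a price vector $p$, set
$$f:=p^\top Q,\qquad S(\omega):=\mathbb E\big(f(U)-f(U^\omega)\big)_+,\qquad\Delta:=\|p\|\sum_i\delta_i .$$

**Lemma 3.** *Let $\zeta:=\operatorname{cv}(X')$, assumed finite. If $p$ is the $j$-th coordinate vector, one may instead take $\zeta:=\delta_j$, with no second moment assumption. Then, for $\omega\in(0,\pi/2]$,*
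$$S(\omega)\le28\,\omega\sqrt{\Delta\zeta}+12\zeta.$$

*Proof.*

**Step 1: A three-point inequality.** For points of differentiability $u,v,x$ of the potential, cyclical monotonicity gives
$$Q(u)^\top(v-u)+Q(v)^\top(x-v)+Q(x)^\top(u-x)\le0.$$
Write $D(u,v):=(Q(u)-Q(v))^\top(u-v)$, which is nonnegative. The inequality rearranges to
$$(Q(u)-Q(v))^\top(u-x)\le D(u,v)+D(u,x). \tag{A.3}$$
We apply it with $u=U$, $v=U^\omega$, and $x$ a partial resampling of $U$.

**Step 2: Rotation.** Let $\lambda:=\cos\omega/\sqrt{1+\sin^2\omega}\in[0,1]$. Then
$$b(U_j):=U_j-\mathbb E[U_j^\omega\mid U]=\Phi(Z_j)-\Phi(\lambda Z_j).$$
The function $b$ has mean zero. Since $\Phi-\frac12$ is odd, and concave on $\mathbb R_+$, we have $|b|\le(1-\lambda)/2$. Also $1-\lambda\le1-\lambda^2\le2\omega^2$. Thus $|b|\le\min\{\frac12,\omega^2\}$. By exchangeability and Lemma 2(2),
$$N:=\mathbb ED(U,U^\omega)=2\sum_j\mathbb E[Q_j(U)b(U_j)]\le2\omega^2\sum_j\delta_j. \tag{A.4}$$

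**Step 3: Resampling.** Let $t:=p/\|p\|\in[0,1]^d$ and $\Theta:=\sum_jt_j=1/\|p\|$. With either choice of $\zeta$, we have $\delta_j\le\zeta$ whenever $t_j>0$.

For $\ell\in\{\frac12,1\}$, form $R^\ell$ from $U$ as follows. Independently for each $j$, with probability $t_j$, replace $U_j$ by a fresh uniform draw from $[0,\ell]$. The additional randomness is independent of $(Z,Z^*)$. We claim that
$$\mathbb ED(U,R^1)\le\Theta\zeta,\qquad\mathbb ED(U,R^{1/2})\le\tfrac32\Theta\zeta. \tag{A.5}$$

Set $\gamma_j:=\mathbb E[Q_j(U)(U_j-\frac12)]$. Lemma 2(2) gives $\gamma_j\le\delta_j/2$. We have
$$\mathbb E\big[Q_j(U)(U_j-R_j^\ell)\big]=t_j\Big(\gamma_j+\frac{1-\ell}2\Big). \tag{A.6}$$
Only indices with $t_j>0$ contribute to (A.5). Given that coordinate $j$ is resampled, $U_j$ is independent of $R^\ell$. Hence
$$\mathbb E\big[Q_j(R^\ell)(U_j-R^\ell_j)\big]=t_j\,\mathbb E\big[Q_j(R^\ell)(\tfrac12-R^\ell_j)\,\big|\,j\text{ resampled}\big]. \tag{A.7}$$

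For $\ell=1$, (A.7) equals $-t_j\gamma_j$. So $\mathbb ED(U,R^1)=2\sum_jt_j\gamma_j\le\Theta\zeta$.

For $\ell=\frac12$, (A.7) equals $t_j\int wQ_j$, where
$$w(u):=(1-2u_j)_+\prod_{i\ne j}\big(1-t_i+2t_i\mathbf 1\{u_i\le\tfrac12\}\big).$$
This weight satisfies the conditions of Lemma 2(1). Moreover, $\int w=\frac14$ and
$$\int w^2=\frac16\prod_{i\ne j}(1+t_i^2)\le\frac e6<1.$$
Therefore
$$\int wQ_j\ge\frac14+\int w\,(Q_j'-1)\ge\frac14-\zeta .$$
The last step uses the Cauchy–Schwarz inequality if $\zeta=\operatorname{cv}(X')$. If $p$ is the $j$-th coordinate vector and $\zeta=\delta_j$, it uses $0\le w\le1$. Subtracting (A.7) from (A.6) and summing gives $\mathbb ED(U,R^{1/2})\le\sum_jt_j(\gamma_j+\zeta)$. This proves (A.5).

**Step 4: Comparison of the two resamplings.** Define
$$A_\ell:=\sum_jt_j\big(Q_j(U)-Q_j(U^\omega)\big)\Big(U_j-\frac\ell2\Big).$$
Apply (A.3) to $(U,U^\omega,R^\ell)$ and take expectations given $(U,U^\omega)$. This gives
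$$A_\ell\le D(U,U^\omega)+\mathbb E[D(U,R^\ell)\mid U].$$
The right-hand side is nonnegative. By (A.5),
$$\mathbb E(A_{1/2})_+\le N+\tfrac32\Theta\zeta,\qquad\mathbb E(A_1)_+\le N+\Theta\zeta.$$
By exchangeability and Lemma 2(2), $\mathbb EA_1=\sum_jt_j\mathbb E[Q_j(U)b(U_j)]\ge-\Theta\zeta/2$. Hence
$$\mathbb E(-A_1)_+=\mathbb E(A_1)_+-\mathbb EA_1\le N+\tfrac32\Theta\zeta.$$
Now $A_{1/2}-A_1=\frac\Theta4\big(f(U)-f(U^\omega)\big)$. With (A.4), we obtain
$$S(\omega)\le\frac4\Theta(2N+3\Theta\zeta)\le16\,\omega^2\Delta+12\zeta.$$

**Step 5: Subdivision of the angle.** For every integer $n\ge1$, the triangle inequality along $U^0,U^{\omega/n},\dots,U^\omega$ gives
$$S(\omega)\le nS(\omega/n)\le\frac{16\,\omega^2\Delta}n+12n\zeta.$$
If $\zeta>0$, take $n=\max\{1,\lceil\omega\sqrt{\Delta/\zeta}\,\rceil\}$. If $\zeta=0$, let $n\to\infty$. ∎

*Proof of Proposition 2.* Write $\eta:=\operatorname{cv}(X')$, which we may assume finite. Then $\Delta\le d\|p\|\eta$. Since $U$ and $U^{\pi/2}$ are independent, Lemma 3 gives
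$$\operatorname{Gini}(p^\top X)=S(\pi/2)\le\big(44\sqrt{d\|p\|}+12\big)\eta. \tag{A.8}$$
As $d\|p\|\ge\sqrt d\ge1$, this proves (2.3).

Let $L:=\log(1/\alpha)$. If $L<2$, then (2.4) follows from (1.1) and (A.8). Suppose $L\ge2$, and set $\omega:=2/\sqrt L<\pi/2$.

We use the hypercontractive inequality of Nelson (1973); see also O'Donnell (2014, Chapter 11). It states that the Gaussian noise operator $T_\rho$ with correlation $\rho\in[0,1]$ satisfies $\|T_\rho\phi\|_{L^2}\le\|\phi\|_{L^{1+\rho^2}}$ under the standard Gaussian measure. Apply it to an indicator function with $\rho^2=\cos\omega$. For every measurable $A\subset[0,1]^d$, it gives
$$\mathbb P(U\in A,\,U^\omega\in A)\le|A|^{2/(1+\cos\omega)}=|A|^{1+\tan^2(\omega/2)}\le|A|^{1+1/L}.$$

We deduce that
$$|E\cap A|-|E||A|\le2\,\mathbb P(U\in A,\,U^\omega\notin A). \tag{A.9}$$
This is trivial if $|A|=0$. Otherwise write $|A|=e^{-x}$. The right-hand side is at least $2e^{-x}(1-e^{-x/L})$. If $x\ge L$, this is at least $|A|$. If $x<L$, it is at least
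$$\frac{xe^{-x}}L\ge e^{-L}\min\{x,1\}\ge\alpha(1-|A|).$$
Here we used that $xe^{-x}$ decreases on $[1,L]$ and that $e^L\ge eL$. Both $|A|$ and $\alpha(1-|A|)$ bound the left-hand side of (A.9) from above, which proves it.

Integrate (A.9) with $A=\{f>y\}$ over $y>0$. Since $\int f=1$, the result is
$$\int_Ef-|E|\le2S(2/\sqrt L).$$
Lemma 3 now yields (2.4). ∎

*Proof of Proposition 3.* Let $L:=\log(1/\varepsilon)$. For an $\varepsilon$-reversal, (2.4) with equal prices gives
$$1-\varepsilon\le25\varepsilon+112\,\varepsilon\,d^{1/4}L^{-1/2}.$$
Since $1-26\varepsilon>1/2$, we get $d>224^{-4}\varepsilon^{-4}L^2$. This proves (1).

For (2), write $d=y\,\varepsilon^{-4}L^2$ with $y\ge1$. Then $\log(d/\varepsilon)\le(7+\log y)L$. So Proposition 1 applies with $\alpha=\eta=\varepsilon$ as soon as $y$ exceeds an absolute constant. ∎

### A.3. Marginal inequality

*Proof of Proposition 4.* The upper bound is (2.3) with $\|p\|=m^{-1/2}$.

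For the lower bound, first take $X=X'$ with all components equal to one variable that is uniform on $\{0,2\}$. This shows $K(d,m)\ge1/2$, so we may assume that $d$ is large. If $m>d/2$, Proposition 1 with $\alpha=1/4$ and $\eta=Cd^{-1/4}\sqrt{\log d}$ gives the claim.

Suppose $m\le d/2$, and let $n:=d-m$. Carry out the construction in the proof of Proposition 1 in dimension $n$, with $\alpha=1/4$ and $\eta=1/2$. Keep its notation. Then $a=1/8$, $q^2\ge n\ge m$ and $q\ge cd/\log d$. Set
$$\sigma:=(q\sqrt m)^{-1/2}\le\tfrac12,\qquad\tau:=\sigma\sqrt m=\frac1{q\sigma}\le1,\qquad W(v):=\prod_{l=1}^m\frac{e^{\sigma v_l}}{M(\sigma)}.$$
Let $\rho:=\theta/(q\sigma)$ and $\rho':=\beta/\sigma$. They satisfy $0<\rho\le\rho'\le2a\tau\le1$. On $[0,1]^m\times[0,1]^n$, consider the convex potentials
$$\frac{W(v)F(u)}\sigma+(1-\rho)\sum_ju_j\qquad\text{and}\qquad\frac{W(v)H(u)}\sigma+(1-\rho')\sum_ju_j .$$
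Their first $m$ partial derivatives equal $WF$ and $WH$, respectively. The remaining ones are
$$1-\rho\,(1-WQ_j)\qquad\text{and}\qquad1-\rho'(1-WQ'_j).$$
All are nonnegative with mean one, so they define allocations $Y$ and $Y'$ of $d$ resources.

Averages over boxes anchored at the origin factorize in $v$ and $u$. On each such box, the average of $WF$ is at least that of $WH$, by (A.1). The average of $WQ_j$ is at least that of $WQ'_j$, by the dominance in dimension $n$. The latter average is at most one, because $W$ and $Q_j'$ are increasing with mean one. Since $\rho\le\rho'$, we conclude that $Y\succcurlyeq_{\mathcal L}Y'$.

By (A.2), the group $[0,1]^m\times E$, of size at most $1/4$, holds at least $3/4$ of each of $Y_1,\dots,Y_m$. Their average thus has Gini coefficient at least $1/2$. On the other hand, Lemma 1 gives
$$\int(WH)^2\le\exp\Big(\frac{\tau^2}2+\frac{na^2}{2q^2}\Big),\qquad\int(WQ_j')^2\le e^{\tau^2/2+a^2}.$$
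Therefore
$$\operatorname{cv}(Y')\le C\Big(\tau+\frac{\sqrt n}q\Big)\le C\,m^{1/4}d^{-1/2}\log d,$$
and the lower bound follows. ∎

*Proof of Proposition 5.* Apply Lemma 3 with $p$ the $j$-th coordinate vector, $\zeta=\delta_j$ and $\omega=\pi/2$. It gives $\operatorname{Gini}(X_j)\le56\,(\delta_j\sum_i\delta_i)^{1/2}$. By (1.1), $\delta_i\le2\operatorname{Gini}(X'_i)$ for each $i$. ∎

### A.4. The multivariate Gini index

*Proof of Proposition 6.*

**Lower bound.** The potential $\psi$ is nondecreasing, since $Q\ge0$. It is bounded below, by convexity. Normalize it so that $\inf\psi=0$. The subgradient inequality then gives $\psi(u)\le u^\top Q(u)$, so $\mathbb E\psi(U)\le d$.

Couple $U$ and $V$ through $U_j=V_j+V_j(1-V_j)$, which is uniform and at least $V_j$. Write $(x,V_{-j})$ for $V$ with its $j$-th coordinate replaced by $x$. Define the nonnegative, nondecreasing function
$$\chi(x):=\frac1d\sum_j\mathbb EQ_j(x,V_{-j}).$$
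By (3.1), $1-G(X)=2\int_0^1(1-x)\chi(x)\,dx$. We bound two other integrals of $\chi$.

First, with boundary values understood as monotone limits,
$$\int_0^1\mathbb EQ_j(x,V_{-j})\,dx\le\mathbb E\psi(1,V_{-j})\le\mathbb E\psi(1,U_{-j})\le\mathbb E\psi(U)+\mathbb EQ_j(U).$$
Hence $\int_0^1\chi\le d+1$.

Second, monotonicity of $Q$ and $0\le U_j-V_j\le1/4$ give
$$2\int_0^1x(1-x)^2\chi(x)\,dx=\frac1d\,\mathbb E\big[Q(V)^\top(U-V)\big]\le\frac1d\,\mathbb E\big[Q(U)^\top(U-V)\big]\le\frac14 .$$
The density $3(1-x)^2$ has mean $1/4$. The association inequality under this density gives
$$\int_0^1(1-x)^2\chi\le4\int_0^1x(1-x)^2\chi\le\frac12.$$
By the Cauchy–Schwarz inequality, $1-G(X)\le2\sqrt{(d+1)/2}=\sqrt{2d+2}$.

**Upper bound.** Consider the convex function
$$\max\Big\{\sum_iu_i,\;\;\frac{9d}{20}-\frac{d^{3/2}}{20}\big(1-\max_iu_i\big)\Big\},$$
and let $A$ be the set where the second term is the larger. Almost everywhere, the gradient is nonnegative. The average of its components equals $\sqrt d/20$ on $A$ and one elsewhere.

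On $A$ we have $\sum_iu_i<9d/20$, so Hoeffding's inequality gives $|A|\le e^{-d/200}$. By symmetry, all components of the gradient have the same mean $\mu_d$, and $\mu_d\to1$. Dividing by $\mu_d$ defines an allocation $X$.

We have $V\in A$ whenever $\max_iV_i>1-d^{-1/2}$ and $\sum_iV_i<2d/5$. The first event has probability $1-(1-1/d)^d\ge1-1/e$. The probability of the second tends to one, since $\mathbb EV_i=1/3$. By (3.1),
$$G(X)\le1-\big(1-e^{-1}-o(1)\big)\frac{\sqrt d}{20}.$$
This proves the claim for all $d$ above an absolute constant. For the finitely many remaining $d\ge2$, append $d-2$ constant resources to Example 3. The resulting index is $-3/(124d)<0$, and it suffices to decrease $c$. ∎
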